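# Convergence rate of stochastic gradient descent under Łojasiewicz conditions with dependent noise or a nonsmooth objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates for stochastic gradient descent under a Łojasiewicz inequality are usually proved for a Lipschitz continuous gradient and square integrable martingale noise. We show how each of these two hypotheses can be removed. For smooth objectives we find the exact almost sure exponent when the noise is only required to have polynomially controlled sums over short blocks. Such noise may be dependent, biased or of infinite variance. This contains a recent theorem of Węgrzyn as a special case. For objectives that are merely Lipschitz continuous, we prove that a Gaussian noise component of polynomially growing size produces a polynomial rate, although gradient descent without noise may have none. The second exponent depends on the dimension, and it is exact when the Gaussian component grows at least like $n^{1/4}$.

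## 1 Introduction

Stochastic gradient descent (SGD) goes back to Robbins and Monro [1]. Without convexity, its speed is commonly studied under the gradient domination inequality $|\nabla f|\ge c(f-f^*)^\beta$, a local form of which holds for every analytic function [2].

Węgrzyn [3, Theorem 4.7] considers steps of order $n^{-\gamma}$ and martingale noise with conditional variance $O(n^{2\sigma})$, where $\frac12<\gamma<1$ and $\gamma-1<\sigma<\gamma-\frac12$. That theorem assumes global gradient domination, a locally Lipschitz gradient, and iterates that almost surely stay in a fixed compact set. It gives $f(X_n)-f^*=o(n^{-r})$, almost surely and in expectation, for
$$r<\min\Big\{\frac{1-\gamma}{2\beta-1},\ 2\gamma-2\sigma-1\Big\}.\tag{1.1}$$

We extend this theorem in two ways.

* **General noise (Theorem 4.4).** We replace the martingale assumption by an $L^p$ bound on short sums of the noise, for any $p\ge1$. A local Łojasiewicz inequality suffices, and the rate holds on almost every bounded trajectory. The exponent is exact for every choice of the parameters that makes it positive. It reduces to (1.1) under the hypotheses of [3]. When the second term of (1.1) is the smaller one, any moment beyond the second improves it.
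* **No smoothness (Theorem 4.6).** We assume only that $f:\mathbb R^d\to\mathbb R$ is locally Lipschitz and satisfies a Łojasiewicz inequality. If the noise contains a Gaussian part of size $n^\sigma$ with $\sigma>0$, the function values converge at a polynomial rate. With tuned parameters, every exponent below $1/(2\beta(d+1))$ is reached.

## 2 Literature review and classification of our contribution

For martingale noise of bounded variance, tuning the step size gives the exponent $1/(4\beta-1)$. It was obtained in expectation in [4, 5, 6] and almost surely by Weissmann et al. [7]. Masiha et al. [8] proved a matching dimension-free oracle lower bound. Karandikar and Vidyasagar [9] allow bias and growing variance when $\beta=\frac12$.

The closest predecessors of Theorem 4.4 are Tadić [10] and Qiu, Ma and Milzarek [11]. Both work under local Łojasiewicz inequalities, and we take from them the idea of arguing pathwise with noise summed over time windows. For martingale noise of bounded variance they require $\gamma>\frac34$ and $\gamma>\frac23$, respectively. Rare large shocks, which appear in one of our examples, were used for almost sure lower bounds in convex problems by Ou, Paudice and Wang [12].

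Results without a Lipschitz gradient usually put other structure in its place. Lei et al. [13] use a Hölder gradient, and Chzhen and Schechtman [14] use semialgebraic stratifications. We know of no earlier polynomial rate for SGD that assumes only Lipschitz continuity of $f$ and a Łojasiewicz inequality. Kornowski and Shamir [15] showed that getting near stationary points of Lipschitz functions has no dimension-free complexity.

Our proof of Theorem 4.6 follows the $L^2$ approach to simulated annealing [16]. Isoperimetry outside a target set was used for Langevin algorithms in [17], and Chen and Sridharan [18] derive Poincaré inequalities from gradient domination under smoothness assumptions. Finite-time error bounds for Euler schemes with measurable drift are proved in [19]. Our new ingredients are Lemmas 4.2 and 4.3. The exponential weight in Theorem 5.3 is a device of Davies [20].

**Table 1.** Almost sure rates. The exponent $r_*$ is defined in (4.5) and $\varrho$ in (4.9).

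| Result | Objective | Inequality | Noise | Exponent |
|---|---|---|---|---|
| Weissmann et al. [7] | Lipschitz gradient | global, or near minima | martingale, ABC condition | (1.1) with $\sigma=0$ |
| Węgrzyn [3] | locally Lipschitz gradient | global | martingale, variance $O(n^{2\sigma})$ | (1.1) |
| Theorem 4.4 | locally Lipschitz gradient | local | $L^p$ block sums | $r_*$, exact |
| Theorem 4.6 | locally Lipschitz | local | martingale plus growing Gaussian | $\varrho$, exact for $\sigma\ge\frac14$ |

## 3 Mathematical background

Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz and bounded below, normalized so that $\inf f=0$. Its slope is
$$|\partial f|(x)=\limsup_{x'\to x}\frac{(f(x)-f(x'))_+}{|x-x'|}.$$
This equals $|\nabla f(x)|$ wherever $f$ is differentiable. At other points we set $\nabla f=0$.

Fix $R\in(0,\infty]$ and put $B=\{x:|x|\le R+1\}$.

**Definition 3.1.** The function $f$ has the Łojasiewicz property on $B$ with parameter $\beta\in[\frac12,1]$ if there are $c>0$ and a finite nonempty set $\mathcal C\subset\mathbb R$ such that
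$$|\partial f|(x)\ge c\min\{1,\operatorname{dist}(f(x),\mathcal C)\}^\beta\qquad(x\in B).$$

Global gradient domination implies this property with $\mathcal C=\{0\}$. For $R<\infty$, every analytic or locally Lipschitz semialgebraic function has it for some $\beta<1$, by [2, 21] and compactness.

**Assumption 1.** The function $f$ has the Łojasiewicz property on $B$, and

* **(I)** $f$ is $C^1$ and $\nabla f$ is Lipschitz on $B$, or
* **(II)** $f$ is Lipschitz on $B$.

### 3.1 Stochastic gradient descent

We study
$$X_n=X_{n-1}+\gamma_n\big(-\nabla f(X_{n-1})+D_n\big),$$
with deterministic steps $\gamma_n=\Theta(n^{-\gamma})$, $0<\gamma<1$.

Our conclusions hold on the event $E_R=\{|X_n|\le R\text{ for all }n\}$, whose probability may be arbitrary. For $R=\infty$ they are unconditional. If the hypotheses hold for every finite $R$, the almost sure conclusions hold on $\{\sup_n|X_n|<\infty\}$.

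Write $\|Y\|_p=(\mathbb E[|Y|^p\mathbf 1_{E_R}])^{1/p}$ and $S(m,l)=\sum_{k=m+1}^{m+l}\gamma_kD_k$.

**Assumption 2.** There are $p\in[1,\infty)$, $H\in[0,1]$ and $\sigma\in\mathbb R$ such that
$$\|S(m,l)\|_p\le Cm^{\sigma-\gamma}l^H\qquad(1\le l\le m^\gamma).$$

No filtration is involved. The assumption covers the following cases.

* Martingale differences with $\mathbb E|D_n|^p=O(n^{p\sigma})$, $p>1$. Burkholder's inequality gives $H=\max\{\frac12,\frac1p\}$.
* Long memory noise with $|\mathbb E\langle D_j,D_k\rangle|\le C(jk)^\sigma(1+|j-k|)^{-\alpha}$, $0<\alpha<1$. Expanding the square gives $p=2$ and $H=1-\alpha/2$.
* Arbitrary, possibly biased, errors with $\|D_n\|_p=O(n^\sigma)$. Here $H=1$.

For nonsmooth objectives we use a different assumption, with all processes adapted to a filtration $(\mathcal F_n)$.

**Assumption 3.** We have $\gamma_n=c_1n^{-\gamma}$ and $\sigma_n=c_2n^\sigma$, with $c_1,c_2>0$ and $0<2\sigma<\gamma$, and
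$$D_n=M_n+\sigma_n\zeta_n.$$
The vector $\zeta_n$ is standard Gaussian and independent of $(\mathcal F_{n-1},M_n)$. For some $p>1/\sigma$, on $\{|X_{n-1}|\le R\}$,
$$\mathbb E[M_n\mid\mathcal F_{n-1}]=0,\qquad \mathbb E[|M_n|^p\mid\mathcal F_{n-1}]\le C.$$

One may regard $M_n$ as sampling noise and $\sigma_n\zeta_n$ as noise added by the user. Note that $p>2$. Each $X_n$ with $n\ge1$ has a density, so $f$ is almost surely differentiable at $X_n$.

## 4 Main result

The letters $c,C$ denote positive constants that may change from line to line.

### 4.1 Auxiliary results

We use two standard facts.

First, if $F\ge0$ has an $L$-Lipschitz gradient on $\mathbb R^d$, then
$$F(x+v)\le F(x)+\langle\nabla F(x),v\rangle+\tfrac L2|v|^2.$$
Consequently $|\nabla F|^2\le2LF$, and $\sqrt F$ is Lipschitz.

Second, let $\mu$ be Lebesgue measure on a cube, or the measure $e^{-|z|}dz$ on a Euclidean space. Then the Poincaré inequality
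$$\int(\psi-\bar\psi)^2d\mu\le C\int|\nabla\psi|^2d\mu$$
holds, where $\bar\psi$ is the $\mu$-mean [22]. After changing $C$, one may replace $\bar\psi$ by the Lebesgue mean over a fixed subcube or ball.

### 4.2 Convergence lemmas

Both theorems reduce to the following deterministic statement.

**Lemma 4.1.** Let $q\ge1$, $r>0$, $r(q-1)<1-\gamma$ and $y_n=n^{-r}$. Let $(V_n)$ be a real sequence that is bounded below. Suppose there are $c>0$ and $A\ge1$ such that, for all large $m$, we have $V_{m+1}\le V_m+y_m$ and
$$V_k\le V_m+y_m-cu^qm^{-\gamma}(k-m)\tag{4.1}$$
whenever $m\le k\le2m$, $Ay_m\le u\le1$, and $\operatorname{dist}(V_j,\mathcal C)\ge u$ for all $j\in[m,k]$.

Then $V_n$ converges to some $V_\infty\in\mathcal C$, and $V_n-V_\infty=O(y_n)$.

**Proof.** Let $m$ be large. Suppose that $V_j$ stays at distance at least $Ay_m$ from $\mathcal C$ for $i\le j\le k$, where $i\ge m$. Cutting $[i,k]$ at $2i,4i,\dots$ and applying (4.1) gives $V_k\le V_i+y_m/(1-2^{-r})$.

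Combine this with the bound on single increments. After time $m$, the sequence cannot cross upward an interval of length $(3+(1-2^{-r})^{-1})y_m$ that lies at distance at least $Ay_m$ from $\mathcal C$. For a suitable constant $A'$, every interval of length $A'y_m$ contains such an interval. Hence
$$V_k\le V_m+A'y_m\qquad(k\ge m).\tag{4.2}$$
It follows that $V_n$ has a finite limit $V_\infty$ and that $V_m\ge V_\infty-A'y_m$. If $V_\infty\notin\mathcal C$, then (4.1) with a fixed $u$ gives $V_{2m}-V_m\to-\infty$, which is impossible.

For the upper bound, put $u=(V_{2m}-V_\infty)/2$ and suppose that $u\ge(A+A')y_m$. By (4.2), $V_j\ge V_\infty+u$ on $[m,2m]$. For large $m$, the point of $\mathcal C$ nearest to $V_j$ is $V_\infty$. So (4.1) applies and gives
$$V_m-V_\infty\ge cu\,y_m^{q-1}m^{1-\gamma}\ge2^{r+1}u.$$
Thus $e_m=(V_m-V_\infty)/y_m$ satisfies $e_{2m}\le\max\{C,e_m\}$ for all large $m$. It is bounded above along powers of two, and (4.2) covers the other indices. ∎

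The next lemma turns a lower bound on the slope into a Poincaré inequality. It uses no second derivatives.

**Lemma 4.2.** Let $U:\mathbb R^d\to\mathbb R$ be $\ell$-Lipschitz with $0<\ell\le1$, and put $\pi=e^{-U}$. Let $\Omega$ be a bounded Borel set and $0<\varepsilon\le1$. Suppose that $|\partial U|\ge\varepsilon\ell$ at all points within distance $(\sqrt d+1)/\ell$ of $\Omega$. Then every $\psi\in C^1$ satisfies
$$\varepsilon^{d+1}\ell^2\int\psi^2\pi\le C_d\int\big(|\nabla\psi|^2+\mathbf 1_{\Omega^c}\psi^2\big)\pi.$$

**Proof.** By scaling, it suffices to treat $\ell=1$. Partition $\mathbb R^d$ into half-open unit lattice cubes. For such a cube $Q$, let $Q^*$ be the concentric cube of side 3.

Suppose that the cube containing $x$ meets $\Omega$. Minimize $U+\frac\varepsilon2|\cdot-x|$ over the closed unit ball around $x$. At an interior minimizer the slope of $U$ would be at most $\varepsilon/2$. Hence there is $x'$ with $|x'-x|=1$ and $U(x')\le U(x)-\varepsilon/2$.

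Start in any cube $Q_0$ and repeat this step until the current cube misses $\Omega$. The process stops because $U$ is bounded near $\Omega$. After erasing loops, we have distinct cubes $Q_0,\dots,Q_J$, consecutive ones being adjacent, such that $Q_J\cap\Omega=\emptyset$ and
$$\sup_{Q_j^*}U\le\inf_{Q_0}U+C-\varepsilon j/2.$$

Put $h=|\nabla\psi|^2+\mathbf 1_{\Omega^c}\psi^2$. Comparing the means of $\psi$ over consecutive cubes by the Poincaré inequality gives
$$\Big(\int_{Q_0}\psi^2\Big)^{1/2}\le C\sum_j\Big(\int_{Q_j^*}h\Big)^{1/2}.$$
Inserting the weights and using Cauchy–Schwarz, we obtain
$$\int_{Q_0}\psi^2\pi\le C\Big(\sum_je^{-\varepsilon j/4}\Big(\int_{Q_j^*}h\pi\Big)^{1/2}\Big)^2\le\frac C\varepsilon\sum_je^{-\varepsilon j/4}\int_{Q_j^*}h\pi.$$

Now sum over $Q_0$. A given cube occurs at most once in each chain, and its index is at least its lattice distance from $Q_0$. Its total coefficient is therefore at most
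$$\frac C\varepsilon\sum_{z\in\mathbb Z^d}e^{-\varepsilon|z|_\infty/4}\le C\varepsilon^{-d-1}.$$
The cubes $Q^*$ have bounded overlap, which completes the proof. ∎

When $\nabla U$ is rough, the density $e^{-U}$ is not close enough to being invariant under an SGD step. We correct it by a convolution. Let $g$ be the standard Gaussian density, and define $K$ by its Fourier transform
$$\widehat K(t)=\frac{|t|^2/2}{e^{|t|^2/2}-1}.$$
This function extends holomorphically to $|\operatorname{Im}t|<2$ and decays rapidly there. Shifting the contour gives $|K(x)|\le Ce^{-|x|}$. Also $\int K=1$, and comparing Fourier transforms shows that
$$g*K-K=\tfrac12\Delta g.\tag{4.3}$$

For a Markov kernel $P$ and a density $\rho$, we write $\rho P$ for the density after one step.

**Lemma 4.3.** Let $U$ be $\ell$-Lipschitz, with $\ell$ sufficiently small in terms of $d$. Put $\pi=e^{-U}$ and $\tilde\pi=K*\pi$. Let $P$ be the kernel $x\mapsto x+v+\zeta$, where $\zeta$ is standard Gaussian and independent of $v$. Assume that the law of $v$ depends measurably on $x$, with $|v|\le2$ and $\mathbb E_x|v|^2\le\ell^2$. Define
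$$\delta(x)=\mathbb E_xv+\tfrac12\nabla U(x),\qquad\kappa(y)=\ell^2+\int|\delta(x)|e^{-|x-y|}dx.$$
Let $\rho\ge0$ be bounded and vanish outside a bounded set $\Omega$. Let $\Omega_1$ be the open unit neighbourhood of $\Omega$, and put $\psi=\rho P/\tilde\pi P$.

Then $\tilde\pi=(1+O(\ell))\pi$, $\tilde\pi P\asymp\pi$, and
$$\int\frac{(\rho P)^2}{\tilde\pi}\le\int\frac{\rho^2}{\tilde\pi}-c\int\big(|\nabla\psi|^2+\mathbf 1_{\Omega_1^c}\psi^2\big)\pi+C\int\kappa^2\psi^2\pi.\tag{4.4}$$
All constants depend only on $d$.

**Proof.** The first two claims follow from $e^{-\ell|x-y|}\le\pi(x)/\pi(y)\le e^{\ell|x-y|}$, the decay of $K$, and $|v|\le2$.

*Step 1: $\tilde\pi$ is almost invariant.* We have
$$g(y-x-v)=g(y-x)-\operatorname{div}_y\int_0^1v\,g(y-x-tv)\,dt.$$
Hence $\tilde\pi P=g*\tilde\pi-\operatorname{div}J_1$, where
$$J_1(y)=\int\tilde\pi(x)\,\mathbb E_x\int_0^1v\,g(y-x-tv)\,dt\,dx.$$
By (4.3),
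$$\tilde\pi P-\tilde\pi=\operatorname{div}J,\qquad J=\tfrac12g*\nabla\pi-J_1.$$

In $J_1$, replace $\tilde\pi(x)$ by $\pi(x)$ and $g(y-x-tv)$ by $g(y-x)$. This changes the integrand and its $y$-derivatives by at most $C(\ell|v|+|v|^2)\pi(x)e^{-|y-x|^2/4}$. Thus $J_1$ and its first derivatives differ from those of $g*(\pi\,\mathbb E_\cdot v)$ by $O(\ell^2\pi)$. Since $\pi\,\mathbb E_\cdot v=\frac12\nabla\pi+\pi\delta$ almost everywhere,
$$|J|+|\operatorname{div}J|\le C\kappa\pi.$$

*Step 2: dissipation.* Consider the measure $\tilde\pi(x)g(y-x-v)\,dx\,\mathbb P_x(dv)\,dy$, whose $y$-marginal is $\tilde\pi P$. Put $\varphi=\rho/\tilde\pi$. Then $\psi(y)$ is the conditional mean of $\varphi(x)$ given $y$. If $\mathcal V(y)$ denotes its conditional variance, then
$$\int\frac{\rho^2}{\tilde\pi}=\int\psi^2\,\tilde\pi P+\int\mathcal V\,\tilde\pi P.$$

Differentiation gives
$$\nabla\psi(y)=-\mathbb E\big[(\varphi(x)-\psi(y))(y-x-v)\mid y\big].$$
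The conditional density of $(x,v)$, relative to $dx\,\mathbb P_x(dv)$, lies between $ce^{-\ell|x-y|}g(y-x-v)$ and $Ce^{\ell|x-y|}g(y-x-v)$. The upper bound and Cauchy–Schwarz give $|\nabla\psi|^2\le C\mathcal V$. If $y\notin\Omega_1$, then $\varphi$ vanishes on the open unit ball around $y$, so the lower bound gives $\psi(y)^2\le C\mathcal V(y)$.

*Step 3: conclusion.* Since $\tilde\pi P=\tilde\pi+\operatorname{div}J$,
$$\int\frac{(\rho P)^2}{\tilde\pi}=\int\psi^2\,\tilde\pi P+\int\psi^2\operatorname{div}J+\int\psi^2\frac{(\operatorname{div}J)^2}{\tilde\pi}.$$
The last term is at most $C\int\kappa^2\psi^2\pi$. The function $\psi$ has Gaussian decay, so we may integrate the middle term by parts and bound it by $C\int\kappa|\psi||\nabla\psi|\pi$. Young's inequality and Step 2 give (4.4). ∎

### 4.3 Convergence rate theorems

For the parameters of Assumption 2, put
$$a=\gamma(1-H)-\sigma,\qquad\theta=\max\{p/2,\ 1+\beta(p-2)\},$$
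and
$$r_*=\min\Big\{\frac{1-\gamma}{2\beta-1},\quad 2\Big(\gamma-\sigma-\frac1p\Big),\quad\frac{pa-(1-\gamma)}\theta\Big\}.\tag{4.5}$$
A fraction with denominator zero is read as $+\infty$.

**Theorem 4.4.** Let Assumptions 1(I) and 2 hold.

**(i)** Let $0<r<r_*$. Almost surely on $E_R$, the values $f(X_n)$ converge to some $f_\infty\in\mathcal C$, and
$$|f(X_n)-f_\infty|+|\nabla f(X_n)|^2=o(n^{-r}).$$

**(ii)** If $p\ge2$, $R<\infty$ and $\mathcal C=\{0\}$, then
$$\mathbb E[f(X_n)\mathbf 1_{E_R}]=o(n^{-r})\qquad\text{for }0<r<\min\Big\{\frac{1-\gamma}{2\beta-1},\frac a\beta\Big\}.$$

**Proof.** Put $y_n=n^{-r}$. The ranges of $r$ are open, so it suffices to prove bounds of order $O(y_n)$.

*Step 1: filtering the noise.* Choose $n_0\ge1$ such that $\gamma_n\le1$ for $n>n_0$. Define
$$\xi_{n_0}=0,\qquad\xi_n=(1-\gamma_n)\xi_{n-1}+\gamma_nD_n,\qquad Z_n=X_n-\xi_n.$$
By summation by parts,
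$$\xi_{m+l}=\xi_m\prod_{k=m+1}^{m+l}(1-\gamma_k)+\sum_{i\le l}w_iS(m,i),$$
where the coefficients $w_i$ are deterministic and $\sum_i|w_i|\le2$. For $l=\lfloor m^\gamma\rfloor$ the product is at most $1-c$. Iterating over consecutive windows of this length gives
$$\|\xi_n\|_p\le Cn^{-a}.\tag{4.6}$$
The same iteration shows that any pathwise power bound on $\max_{l\le m^\gamma}|S(m,l)|$ passes to $|\xi_m|$.

Let $N$ be a power of two. Each interval $(m,m+l]$ with $N\le m<2N$ and $l\le m^\gamma$ is a disjoint union of dyadic intervals, at most two of each length. Only $O(N2^{-j})$ dyadic intervals of length $2^j$ occur. Therefore
$$\Big\|\max_{N\le m<2N}\max_{l\le m^\gamma}|S(m,l)|\Big\|_p\le CN^{\sigma-\gamma}\sum_{2^j\le(2N)^\gamma}(N2^{-j})^{1/p}2^{jH}.$$
The right side is at most
$$C\log N\,\max\{N^{\sigma-\gamma+1/p},N^{-a+(1-\gamma)/p}\}\le CN^{-r_*/2}\log N,$$
because $\theta\ge p/2$. Moreover, (4.6) gives
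$$\mathbb E\Big[\mathbf 1_{E_R}\sum_{N<k\le4N}\gamma_k|\xi_{k-1}|^p\Big]\le CN^{1-\gamma-pa}\le CN^{-\theta r_*}.$$
For $r<r_*$, Markov's inequality and Borel–Cantelli along powers of two now show that, almost surely on $E_R$,
$$|\xi_m|^2=o(y_m),\qquad\sum_{m<k\le2m}\gamma_k|\xi_{k-1}|^p=o(y_m^\theta).\tag{4.7}$$

*Step 2: descent.* If $R=\infty$, let $F=f$. Otherwise let $F=\chi f$, where $\chi\ge0$ is a smooth cutoff supported in the interior of $B$ and equal to 1 for $|x|\le R+\frac12$. Then $F\ge0$ has a globally Lipschitz gradient. On $E_R$,
$$Z_n-Z_{n-1}=-\gamma_n\big(\nabla f(X_{n-1})-\xi_{n-1}\big)=-\gamma_n\big(\nabla F(Z_{n-1})+O(|\xi_{n-1}|)\big).$$
For large $n$, the descent inequality yields
$$F(Z_n)\le F(Z_{n-1})-\tfrac12\gamma_n|\nabla F(Z_{n-1})|^2+C\gamma_n|\xi_{n-1}|^2.\tag{4.8}$$

*Step 3: proof of (i).* Let $m$ be large and $m\le j\le2m$. If $p\ge2$, then
$$|\xi_j|^2\le y_m^{2\beta}+y_m^{-\beta(p-2)}|\xi_j|^p.$$
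If $p<2$, then (4.7) gives $|\xi_j|^2\le y_m^{1-p/2}|\xi_j|^p$. In both cases, for $m\le k\le2m$,
$$\sum_{m<j\le k}\gamma_j|\xi_{j-1}|^2\le Cy_m^{2\beta}m^{-\gamma}(k-m)+o(y_m).$$

Eventually $|Z_n|<R+\frac12$, so that $F=f$ near $Z_n$. Summing (4.8) then verifies the hypotheses of Lemma 4.1 for $V_n=f(Z_n)$, with $q=2\beta$ and a sufficiently large $A$. Hence $f(Z_n)=f_\infty+O(y_n)$ for some $f_\infty\in\mathcal C$.

Next, suppose that $G=|\nabla f(Z_n)|\ge\sqrt{y_n}$. Consider the subsequent steps until their total step size reaches a small fixed constant. During these steps $|\xi_k|=o(G)$, so Lipschitz continuity keeps $|\nabla f(Z_k)|$ in $[G/2,2G]$. By (4.8), $f(Z_k)$ drops by at least $cG^2$. Therefore $|\nabla f(Z_n)|^2=O(y_n)$. Since $|X_n-Z_n|^2=o(y_n)$, both bounds pass from $Z_n$ to $X_n$.

*Step 4: proof of (ii).* On $E_R$, for every $y\in(0,1]$,
$$|\nabla F(Z_n)|^2\ge cf(X_n)^{2\beta}-C|\xi_n|^2\ge cy^{2\beta-1}F(Z_n)-Cy^{2\beta}-C|\xi_n|^2.$$
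Here we used $t^{2\beta}\ge y^{2\beta-1}t-y^{2\beta}$ and the Lipschitz continuity of $\sqrt F$. By (4.6), (4.8) and $\beta r<a$, the numbers $e_n=\mathbb E[F(Z_n)\mathbf 1_{E_R}]$ satisfy
$$e_n\le(1-c\gamma_ny_n^{2\beta-1})e_{n-1}+C\gamma_ny_n^{2\beta}.$$
Since $n\gamma_ny_n^{2\beta-1}\to\infty$, induction gives $e_n=O(y_n)$. Finally, $f(X_n)\le2F(Z_n)+C|\xi_n|^2$ on $E_R$, and $\|\xi_n\|_2^2=O(y_n)$. ∎

**Remark 4.5.** Under the hypotheses of [3, Theorem 4.7], we have $p=2$, $H=\frac12$ and $\mathbb P(E_R)=1$ for some finite $R$. Both of the last two terms in (4.5) equal $2\gamma-2\sigma-1$, so we recover that theorem. For martingale noise, part (ii) is a bound of the known Chung type [4, 6].

If martingale noise has all moments, letting $p\to\infty$ gives the almost sure exponent
$$\min\Big\{\frac{1-\gamma}{2\beta-1},\frac{\gamma-2\sigma}{2\beta}\Big\},$$
for every $0<\gamma<1$ and $\sigma<\gamma/2$. For example, at $\beta=1$, $\gamma=\frac7{12}$, $\sigma=0$, one of the cases simulated in [3], the guaranteed exponent rises from $\frac16$ to $\frac7{24}$.

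For $p=2$, $H\ge\frac12$ and $0\le\sigma<1-H$, the supremum of (4.5) over $\gamma$ is
$$\frac{2(1-H-\sigma)}{1+(3-2H)(2\beta-1)}.$$
This extends $1/(4\beta-1)$ to noise with long memory.

We now remove all regularity of the gradient. Put $q=\beta(d+1)$ and
$$\varrho=\min\Big\{\gamma-2\sigma,\quad\frac{1-\gamma}{q-1},\quad\frac{2\sigma}q\Big\}.\tag{4.9}$$

**Theorem 4.6.** Let Assumptions 1(II) and 3 hold, and let $0<r<\varrho$. Almost surely on $E_R$, the values $f(X_n)$ converge to some $f_\infty\in\mathcal C$, and
$$f(X_n)-f_\infty=o(n^{-r}).$$

**Proof.** Replace $f$ outside $B$ by a globally Lipschitz extension. Put
$$T_n=\tfrac12\gamma_n\sigma_n^2,\qquad\lambda_n=\gamma_n\sigma_n.$$
The sequence $T_n$ decreases, and $T_n\log n=o(n^{-r})$. Since $p\sigma>1$, Borel–Cantelli shows that almost surely on $E_R$, for all large $n$,
$$|M_n|\le\sigma_n,\qquad|X_n-X_{n-1}|\le C\lambda_n\sqrt{\log n}=o(T_n).\tag{4.10}$$

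*Step 1: the killed process.* Fix a large $m$, an index $k\in[m,2m]$, a number $u\in[m^{-r},1]$, and real numbers $b,b_0,b_1$. Let
$$\Omega=\{x:|x|\le\min(R,m),\ \operatorname{dist}(f(x),\mathcal C)\ge u,\ f(x)\le b\}.$$
Let $A_j$ be the event that $f(X_m)\le b_0$, that $X_i\in\Omega$ for $m\le i\le j$, and that $|M_i|\le\sigma_i$ for $m<i\le j$. Let $\rho_j$ be the subprobability density of $X_j$ on $A_j$. It is bounded by $C\lambda_j^{-d}$. Define
$$\pi_j=e^{(b-f)/T_j},\qquad\tilde\pi_j(x)=\int K(z)\pi_j(x-\lambda_jz)\,dz,\qquad I_j=\int\frac{\rho_j^2}{\tilde\pi_j}.$$

*Step 2: contraction.* At step $j$, measure lengths in units of $\lambda_j$. Then $U=(f-b)/T_j$ has gradient $2\nabla f/\sigma_j$. Let the law of $v$ at $x$ be the conditional law, given $A_{j-1}$ and $X_{j-1}=x$, of
$$\sigma_j^{-1}\big(-\nabla f(X_{j-1})+M_j\mathbf 1_{\{|M_j|\le\sigma_j\}}\big).$$
Where $\rho_{j-1}$ vanishes, put $v=-\nabla f(x)/\sigma_j$.

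Lemma 4.3 applies with $\ell=C/\sigma_j$. The truncation changes the conditional mean of $M_j$ by at most $C/\sigma_j$, so $\kappa\le C\ell^2$. Also $\rho_j\le\rho_{j-1}P$.

We apply Lemma 4.2 to $\Omega_1$. In the original units, the points that matter lie within distance $O(T_m)=o(u)$ of $\Omega$. They belong to $B$ and satisfy $\operatorname{dist}(f,\mathcal C)\ge u/2$. We may therefore take $\varepsilon=cu^\beta$.

Since $rq<2\sigma$, we have $\ell^2=o(\varepsilon^{d+1})$. So the negative term in (4.4) absorbs the positive one. Using $\int\psi^2\pi\asymp\int(\rho P)^2/\tilde\pi$, we obtain
$$I_j\le\exp(-cu^qm^{-2\sigma})\int\frac{\rho_{j-1}^2}{\tilde\pi_j}.$$

It remains to compare consecutive weights. The ratio
$$\frac{\tilde\pi_j(x)}{\pi_j(x)}=\int K(z)\exp\Big(\frac{f(x)-f(x-\lambda_jz)}{T_j}\Big)dz$$
is close to 1 and changes by $O(1/m)$ from $j-1$ to $j$. On $\Omega$ we have $\pi_j\ge\pi_{j-1}$, because $f\le b$ and $T_j\le T_{j-1}$. Hence $\tilde\pi_j\ge(1-C/m)\tilde\pi_{j-1}$ on $\Omega$. Iteration gives
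$$I_k\le CI_m\exp\big(-cu^qm^{-2\sigma}(k-m)\big).$$

*Step 3: pathwise descent.* We have $I_m\le m^Ce^{-(b-b_0)/T_m}$, and $\Omega$ has volume at most $Cm^d$. By Cauchy–Schwarz,
$$\mathbb P\big(A_k,\ f(X_k)\ge b_1\big)^2\le m^C\exp\Big(\frac{b-b_1}{T_k}-\frac{b-b_0}{T_m}-cu^qm^{-2\sigma}(k-m)\Big).$$

Let $u$ range over powers of two, and let $b,b_0,b_1$ range over multiples of $T_m$ of size $O(m)$. Together with $k$, this gives polynomially many choices. Take a union bound over those for which the expression in the exponential is below $-C'\log m$, with $C'$ large, and apply Borel–Cantelli. By (4.10), the restrictions $|X_i|\le m$ and $|M_i|\le\sigma_i$ eventually hold automatically.

Rounding the levels changes the expression in the exponential by $O(1)$. Thus the following holds almost surely on $E_R$, for all large $m$. If $k\in[m,2m]$, $u\in[2m^{-r},1]$ and $\operatorname{dist}(f(X_j),\mathcal C)\ge u$ on $[m,k]$, then $b=\max_{m\le j\le k}f(X_j)$ satisfies
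$$\frac{b-f(X_k)}{T_k}\ge\frac{b-f(X_m)}{T_m}+cu^qm^{-2\sigma}(k-m)-C\log m.\tag{4.11}$$

First apply (4.11) with $k$ replaced by an index at which the maximum is attained. This gives $b\le f(X_m)+CT_m\log m$. Then apply it with $k$ itself. Since $T_km^{-2\sigma}\asymp m^{-\gamma}$,
$$f(X_k)\le f(X_m)+CT_m\log m-cu^qm^{-\gamma}(k-m).$$
Together with (4.10), this verifies Lemma 4.1 for $V_n=f(X_n)$. As $r<\varrho$ was arbitrary, the theorem follows. ∎

**Remark 4.7.** Every choice $0<2\sigma<\gamma<1$ gives a positive exponent, without knowledge of $\beta$. For $q>1$, the choice $\sigma=\frac14$, $\gamma=\frac12+\frac1{2q}$ gives
$$\varrho=\frac1{2\beta(d+1)}.$$
It requires only a moment of order greater than four from the sampling noise.

## 5 Sharpness of the rates

We first show that none of the three terms in (4.5) can be improved under Assumption 2.

**Theorem 5.1.** Let $\gamma_n=n^{-\gamma}$ and $r>r_*>0$. There is a one-dimensional example satisfying Assumptions 1(I) and 2, with $R=1$, $\mathcal C=\{0\}$ and $\mathbb P(E_R)=1$, in which $\limsup_nn^rf(X_n)=\infty$ almost surely.

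**Proof.** The Łojasiewicz property becomes weaker as $\beta$ increases, and $r_*$ is continuous in $\beta$. We may therefore assume $\beta<1$.

If the first term of (4.5) is minimal, take $f(x)=|x|^{1/(1-\beta)}$, zero noise and a small $X_0>0$. The scalar recursion gives $f(X_n)\asymp n^{-(1-\gamma)/(2\beta-1)}$.

Otherwise we prescribe the trajectory and define the noise by
$$\gamma_nD_n=X_n-X_{n-1}+\gamma_nf'(X_{n-1}).$$
We work in each block $[N,2N)$, where $N$ is a large power of two. Put $y=N^{-r_*}$, and set $X_n=0$ except as specified below.

If the second term is minimal, take $f(x)=x^2$ and put $X_k=\sqrt y$ at one uniformly chosen index $k$ of the block. Then $\|X_n\|_p\le Cn^{\sigma-\gamma}$. Hence $\|S(m,l)\|_p\le Cm^{\sigma-\gamma}$ for $l\le m^\gamma$.

If the third term is minimal, put $\alpha=\beta$ for $p\ge2$ and $\alpha=\frac12$ for $p<2$, so that $\theta=1+\alpha(p-2)$. Take $f(x)=|x|^{1/(1-\alpha)}$. Let $X_n$ rise linearly from 0 to $y^{1-\alpha}$ in $\lceil N^\gamma y^{1-2\alpha}\rceil=o(N)$ steps and then return in the same way. Place this excursion uniformly at random within the block. During the excursion $|D_n|\le Cy^\alpha$, so
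$$\mathbb E|D_n|^p\le Cy^{p\alpha}N^{\gamma-1}y^{1-2\alpha}=CN^{-pa}.$$
It follows that $\|S(m,l)\|_p\le Clm^{-\gamma-a}\le Cm^{\sigma-\gamma}l^H$ for $l\le m^\gamma$.

In both constructions, $f(X_n)$ reaches $N^{-r_*}$ in every large block. ∎

The next example shows that the Lipschitz condition on the gradient cannot simply be deleted from [3] or from Theorem 4.4, since both allow zero noise.

**Proposition 5.2.** Let $\gamma_n=n^{-\gamma}$. There is $f\in C^1(\mathbb R^2)$ with $f\ge0$ and $|\nabla f|\asymp\sqrt f$ for which a bounded gradient descent trajectory satisfies $f(X_n)=\frac12\log^{-2}(n+3)$.

**Proof.** Put $t_n=1/\log(n+3)$. Since $t_{n-1}-t_n\le\gamma_nt_{n-1}\le t_{n-1}$, we can choose points $x_n$ with $|x_n|=t_n$ and $|x_n-x_{n-1}|=\gamma_nt_{n-1}$. They are distinct and accumulate only at 0. Surround them by disjoint discs of radii less than $t_n/2$.

Let $\Phi$ be the identity outside these discs. In the $n$th disc, let $\Phi$ rotate each concentric circle by an angle that passes smoothly from $\alpha_n\in[0,2\pi]$ near the centre to 0 near the boundary. Use the same rescaled profile in every disc. Then $D\Phi$ and its inverse are uniformly bounded on $\mathbb R^2\setminus\{0\}$.

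Consequently $f=|\Phi|^2/2$ is $C^1$ and $|\nabla f|\asymp\sqrt f$. The vector $\nabla f(x_n)$ is $x_n$ rotated by $-\alpha_n$. Choose $\alpha_n$ so that it equals $(x_n-x_{n+1})/\gamma_{n+1}$. ∎

Finally, the dependence on the dimension in Theorem 4.6 is unavoidable.

**Theorem 5.3.** In Assumption 3, let $\sigma\ge\frac14$ and $M_n=0$. For every $r>\varrho$ there is a function satisfying Assumption 1(II), with $R=\infty$ and $\mathcal C=\{0\}$, such that with positive probability $f(X_n)\ge n^{-r}$ infinitely often.

**Proof.** Put $\tau=\gamma-2\sigma$, so that $T_n\asymp n^{-\tau}$. Since
$$\min\Big\{\tau,\frac{1-\gamma}{q-1}\Big\}\le\frac{1-2\sigma}q\le\frac{2\sigma}q,$$
the minimum in (4.9) is attained by one of its first two terms.

If $\varrho=\tau$, take $f(x)=|x|$. During the $\lceil\sigma_n^2\rceil$ steps after time $n$, the gradient moves the iterate by $O(T_n)$. The Gaussian sum has variance of order $T_n^2$ in each coordinate. Hence, with conditional probability bounded below, the iterate ends at distance at least $T_n$ from 0. The conditional Borel–Cantelli lemma proves the claim.

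Now let $\varrho=(1-\gamma)/(q-1)<\tau$. We may assume $r<\tau$ and, by continuity, $\beta<1$.

*Step 1: the objective.* Put $s=r(1-\beta)$. Choose $\mu>\tau-r$ so close to $\tau-r$ that
$$\iota:=\tau-s-\mu>0,\qquad1-2\sigma-(d+1)\iota<\mu.\tag{5.1}$$
This is possible because at $\mu=\tau-r$ we have $\iota=\beta r$, and the second inequality becomes $r(q-1)>1-\gamma$.

Let $w_0:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to 0 on $[0,\frac14]$ and to 1 on $[\frac12,\frac34]$. With $\alpha=\mu/s$, put
$$w(x)=c_0x^{1+\alpha}w_0(x^{-\alpha})\quad(x>0),\qquad w(x)=0\quad(x\le0).$$
For small $c_0>0$, the function $w$ is $\frac14$-Lipschitz. Let $h$ be even, convex and $C^1$, equal to $|x|^{1/(1-\beta)}$ near 0, with $|h'|\le\frac14$. On $\mathbb R\times\mathbb R^{d-1}$ define
$$f(x,z)=h(x)+W(x,z),\qquad W(x,z)=(|z|-w(x))_+.$$

Where $W>0$, the slope is at least 1. Elsewhere, moving $x$ toward 0 while shrinking $z$ shows that the slope is at least $|h'(x)|/2$. Thus Assumption 1(II) holds.

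*Step 2: reduction to a crossing.* Write $X_n=(x_n,z_n)$. For any $N\ge1$, the event
$$x_N>2^sN^{-s},\qquad W(X_N)<N^{-r}$$
has positive probability. Condition on it. With probability tending to 1 as $N\to\infty$,
$$\Big|\sum_{i<j\le k}\lambda_j\zeta_j\Big|^2\le CT_i\log i\sum_{i<j\le k}\gamma_j\qquad(N\le i<k\le2i).\tag{5.2}$$

We claim that (5.2) implies $W(X_j)\le2j^{-r}$ for all $j\ge N$, if $N$ is large. Split time into windows, where a window starting at $i$ has total step size $(1+o(1))\eta i^{-r}$ for a small fixed $\eta$. Within it, the noise sums are $o(i^{-r})$, and $W$ changes by $O(\eta i^{-r})$.

If $W(X_i)\ge i^{-r}/2$, then the drift of $z$ is $-z/|z|$ throughout the window, and this direction changes by $O(\eta)$. So $|z|$ falls by $(1-O(\eta))\eta i^{-r}$, while $w(x)$ changes by at most $\eta i^{-r}/4$. Hence $W$ falls by at least $\eta i^{-r}/2$. By induction, $W(X_i)\le i^{-r}$ at all window endpoints, and the claim follows.

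Fix $c_3\in(1,2^s)$. Suppose that $n>N$ is the first index with $x_n<n^{-s}$. At the index $\max\{N,\lceil n/2\rceil\}$, the first coordinate exceeds $c_3n^{-s}$. Let $m<n$ be the last index with $x_m\ge c_3n^{-s}$. Then $m\ge\max\{N,n/2\}$. Single steps have size $o(n^{-s})$, so
$$x_m\ge c_3n^{-s},\qquad x_n\le n^{-s},\qquad f(X_j)\le Cn^{-r}\quad(m\le j\le n).\tag{5.3}$$
We show that, for fixed $m$ and $n$, the conditional probability of (5.3) is at most $e^{-cn^\mu}$.

*Step 3: tubes and chambers.* Call each slab $\{i\le x^{-\alpha}<i+1\}$, $i\in\mathbb N$, a cell. Its tube is the part where $x^{-\alpha}-i\in[0,\frac14]$. Its chamber is the part where $x^{-\alpha}-i\in[\frac12,\frac34]$.

There are $\asymp n^\mu$ cells between $n^{-s}$ and $c_3n^{-s}$. For $j\in[n/2,n]$, measure both lengths and values of $f$ in units of $T_j$. Each such cell then has length $\asymp\Lambda:=n^\iota$, and $w\asymp\Lambda$ in its chamber. Across a cell, $h$ changes by $O(n^{\tau-r-\mu})=o(1)$.

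For $\psi\in C^1$, let $\bar\psi(x)$ be the mean of $\psi(x,\cdot)$ over $\{|z|\le1+w(x)\}$. On this ball $W\le1$. Since $w$ is Lipschitz,
$$|\bar\psi'(x)|^2\le C\int|\nabla\psi|^2e^{-W}dz.$$
In the chamber, $\bar\psi(x)^2\le C\Lambda^{1-d}\int\psi^2e^{-W}dz$. Hence, everywhere in the cell,
$$\bar\psi(x)^2\le C\int_{\rm cell}\big(\Lambda|\nabla\psi|^2+\Lambda^{-d}\psi^2\big)e^{-W}.$$
In the tube $W=|z|$. Apply the Poincaré inequality for $e^{-|z|}dz$ and integrate over $x$ to get
$$\Lambda^{-2}\int_{\rm tube}\psi^2e^{-W}\le C\int_{\rm cell}\big(|\nabla\psi|^2+\Lambda^{-d-1}\psi^2\big)e^{-W}.\tag{5.4}$$
For $d=1$ the same argument applies with $\bar\psi=\psi$.

*Step 4: the crossing is unlikely.* Return to the original units. Let $\vartheta(x)$ vanish for $x\ge c_3n^{-s}$. As $x$ decreases, let it increase linearly by a small constant $c_*$ across the middle third of each tube from Step 3, and let it be constant elsewhere. Then $\vartheta\ge cc_*n^\mu$ for $x\le n^{-s}$.

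Start at $X_m$ as in (5.3), and kill the process outside the bounded set $\{f\le Cn^{-r}\}$. For $j>m$, define $\rho_j$, $\tilde\pi_j$ and $I_j$ as in Theorem 4.6, now with $\pi_j=e^{-f/T_j-\vartheta}$.

Apply Lemma 4.3 in units of $\lambda_j$, with $\ell\asymp n^{-\sigma}$. This time $\delta=\frac12\nabla\vartheta$. Its support is at distance at least $c/\ell$ from the complement of these tubes, so
$$\kappa\le C\ell^2+Cc_*\ell\Lambda^{-1}\mathbf 1_{\rm tubes}.$$
On each cell, $\pi_j$ is comparable to a constant multiple of the weight in (5.4). For small $c_*$, the negative term in (4.4) therefore absorbs the gradient term from (5.4). Changing the weight from $j-1$ to $j$ costs a factor of at most $\exp(Cn^{\tau-r-1})$. Thus
$$I_j\le I_{j-1}\exp\big(Cn^{-4\sigma}+Cn^{-2\sigma}\Lambda^{-d-1}+Cn^{\tau-r-1}\big).$$

A direct Gaussian integral gives $I_{m+1}\le n^C\exp(Cn^{\tau-r})$, because $\vartheta(x_m)=0$. By $\sigma\ge\frac14$, $\mu>\tau-r$ and (5.1), it follows that $I_n\le\exp(o(n^\mu))$. Cauchy–Schwarz now gives
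$$\int_{\{x\le n^{-s}\}}\rho_n\le I_n^{1/2}\Big(\int_{\{x\le n^{-s},\ f\le Cn^{-r}\}}\tilde\pi_n\Big)^{1/2}\le e^{-cn^\mu}.$$

The sum of these bounds over $m$ and $n>N$ tends to 0 as $N\to\infty$. So, with positive probability, $x_n\ge n^{-s}$ for all $n\ge N$. On this event $f(X_n)\ge n^{-r}$. ∎

## 6 Conclusions and future research

For objectives with a locally Lipschitz gradient, polynomial control of short noise sums determines the worst-case almost sure exponent (4.5). Neither a martingale structure nor a finite variance is needed. For objectives that are only locally Lipschitz, growing Gaussian noise can take the place of smoothness. The price is the dimension-dependent exponent (4.9), which is exact for $\sigma\ge\frac14$.

We have not determined whether the term $2\sigma/q$ in (4.9) is optimal when $\sigma<\frac14$. It also remains open which non-Gaussian perturbations have the same effect.
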